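# Sparse CCA with Unpaired Observations: The Computational Price of Precision Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse canonical correlation analysis (CCA), the marginal covariance matrices affect neither the minimax rate nor the worst-case sample size of efficient methods. We show that this changes when the canonical directions have coordinates of unequal size. For every envelope describing how the directions concentrate, we give an explicit trade-off between the numbers of paired and unpaired observations. A precision adjusted thresholding procedure attains it, assuming only that the covariances have bounded eigenvalues. Matching lower bounds hold for statistical query algorithms and, for a class including power envelopes with polynomially small correlation, for all polynomial-time estimators under the planted clique hypothesis. With sparsity $s$ and correlation $\lambda\ge s^{-1/2}$, unknown covariances can multiply the required number of pairs by $\lambda\sqrt s$, and by no more, up to subpolynomial factors.

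## 1 Introduction

Studies that relate two kinds of measurements often have few subjects on whom both were taken, and many on whom only one was. The unpaired records say nothing about the dependence between the two views. They describe only the covariance within each view. This paper determines what that information is worth in sparse CCA.

We work in the single canonical pair model of Chen, Gao, Ren and Zhou (2013). The vectors $X,Y\in\mathbb R^p$ are centered and jointly Gaussian, with marginal covariances $\Sigma_1,\Sigma_2$ and cross-covariance

$$\Sigma_{12}=\lambda\Sigma_1\theta\eta^T\Sigma_2,\qquad \theta^T\Sigma_1\theta=\eta^T\Sigma_2\eta=1,\qquad 0<\lambda\le1. \tag{1}$$

The directions $\theta,\eta$ are $s$-sparse. The CAPIT procedure of that paper estimates the precision matrices $\Omega_j=\Sigma_j^{-1}$ and then thresholds $\hat\Omega_1\hat\Sigma_{12}\hat\Omega_2$. It uses half of its sample only through the marginals, so that half need not be paired.

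Later work suggested that knowing the precision matrices has no value. The minimax rate does not depend on them (Gao, Ma, Ren and Zhou, 2015). With unknown covariances, exhaustive search succeeds with about $s/\lambda^2$ pairs and a convex program with about $s^2/\lambda^2$ pairs. The latter is optimal for efficient methods under the planted clique hypothesis (Gao, Ma and Zhou, 2017; see also Laha and Mukherjee, 2023). In low dimensions, Tran and Li (2026) find that unpaired data reduce the asymptotic variance at a null coordinate only if there is a second nonzero canonical correlation.

The computational barrier above concerns flat directions. Suppose instead that the $k$ largest coordinates of each direction carry energy at least of order $F(k)$. Let there be $n$ pairs and $N\ge n$ unpaired observations of each view, and put $\nu=n\lambda^2$. We show that efficient estimation is governed by two conditions:

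$$\nu\gtrsim\max_{k\le s}\frac{k}{F(k)^2},\qquad\qquad \nu\,F\!\left(\frac N\nu\right)\gtrsim s. \tag{2}$$

Xu, Wang and Eldar (2026) proved that the first condition suffices when $\Sigma_1=\Sigma_2=I$. The second condition is our subject. For $F(k)=\sqrt{k/s}$ and $\lambda\ge s^{-1/2}$, the required numbers of pairs are as follows, ignoring subpolynomial factors.

| | Known covariances | Unknown covariances, pairs only |
|---|---|---|
| Unlimited computation | $s/\lambda^2$ | $s/\lambda^2$ |
| Polynomial time | $s/\lambda^2$ | $s^{3/2}/\lambda$ |

In this example the whole computational gap is caused by the nuisance parameters. The nearly linear sample size that Xu, Wang and Eldar obtain for whitened data is therefore lost when the whitening is unknown. The last entry also improves on $s^2/\lambda^2$, the best earlier guarantee we know for unstructured covariances.

A related phenomenon occurs in inference for sparse regression and graphical models, where an unknown covariance makes a single coefficient harder to estimate (Ren, Sun, Zhang and Zhou, 2015; Cai and Guo, 2017). Xie and Huang (2026) give evidence of computational barriers for linear functionals in that setting. Like those lower bounds, ours ties some coordinates to a hidden flat vector through the covariance. Here the effect prevents even consistent estimation of the whole direction.

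The paper contributes an algorithm and matching lower bounds. Section 2 describes the mechanism behind the second condition in (2). Section 3 gives the procedure, and Section 4 states the results and their scope. The two main theorems are proved in Section 5. The Appendix contains the technical lemmas and the statistical query bound.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_{[k]}$ for the Euclidean norm of the $k$ largest coordinates of $x$ in magnitude. The loss is

$$L(x,y)=\left\|\frac{xx^T}{\|x\|^2}-\frac{yy^T}{\|y\|^2}\right\|_F.$$

A standard Gaussian matrix has independent $N(0,1)$ entries. The constants $C,c$ may change between lines and depend only on quantities declared fixed.

## 2 The Model with Unpaired Observations

We observe $n$ pairs from (1), together with $N\ge n$ further copies of $X$ and $N$ of $Y$, all independent. The value $N=\infty$ means that $\Sigma_1,\Sigma_2$ are revealed.

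A variable can have a large canonical weight while being independent of the other view, because it cancels noise in other variables. Such variables are called suppressors (Horst, 1941). The following family contains them.

**Proposition 2.1.** *Let $e_0,f,g\in\mathbb R^p$ have disjoint supports, where $e_0$ is a coordinate vector, $\|f\|=1$ and $\|g\|\le1/4$. For $0\le h\le1/\sqrt2$, put*
$$\bar h=\sqrt{1-h^2},\qquad v=he_0+\bar hf,\qquad R=I-fg^T.$$
*Let $(\tilde X,\tilde Y)$ be centered Gaussian with identity marginal covariances and cross-covariance $\lambda vv^T$. Then $(R\tilde X,R\tilde Y)$ follows (1) with*
$$\Sigma_1=\Sigma_2=RR^T,\qquad \Sigma_{12}=\lambda vv^T,\qquad \theta=\eta=v+\bar hg.$$
*The eigenvalues of $\Sigma_1$ lie between $(1-\|g\|)^2$ and $(1+\|g\|)^2$. Every unit vector $x$ with $L(x,\theta)\le1/4$ satisfies $(x^Tf)^2\ge1/5$.*

*Proof.* We have $Rv=v$ and $R^T\theta=v$, so $\Sigma_1\theta=v$ and $\theta^T\Sigma_1\theta=1$. The eigenvalue bounds follow from $\|R-I\|=\|g\|$. Finally, $(x^Tf)^2\ge\bar h^2/\|\theta\|^2-1/4\ge8/17-1/4>1/5$. ∎

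The cross-covariance does not involve $g$. So $\theta$ may have many large coordinates that are visible only through the marginal covariances $-f_ig_j$. If $f$ is flat on about $s$ coordinates, these lie below the noise level $N^{-1/2}$ whenever $g_j^2\ll s/N$.

## 3 Methodology

Let $W$ be a known bound on $\|\Sigma_j\|$ and $\|\Omega_j\|$. Put $T=\lceil\log_2p\rceil$ and $\ell=\log(pN)$, with $\ell=\log p$ if $N=\infty$.

Divide half of the pairs into $2T+1$ equal batches, and the other half into three. Divide each unpaired sample into $T+1$ equal batches. Each step below that uses $\hat\Sigma_{12}$ computes it from a new one of the $2T+1$ paired batches.

Section 3.3 constructs, from one unpaired batch, a substitute $\mathcal M_j(v)$ for $\Omega_jv$. If $N=\infty$, take $\mathcal M_j(v)=\Omega_jv$. Let $M_j$ be the matrix with rows $\mathcal M_j(e_i)^T$, computed from the first unpaired batch.

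### 3.1 Iterative Thresholding

One round turns a weight vector $w$ for $Y$ into a weight vector for $X$.

> **Algorithm 1.**
> 1. Compute $z=M_1\hat\Sigma_{12}w$.
> 2. For each $k\le p$, keep the $k$ largest coordinates of $z$ in magnitude and normalize, obtaining $v_k$.
> 3. On a new unpaired batch, compute $m_k=\mathcal M_1(v_k)$ for all $k$.
> 4. Return the $m_k$ that maximizes $|m_k^T\hat\Sigma_{12}w|$.

Run $T$ rounds, exchanging the views each time. Then run three Lasso rounds on the remaining batches. Each regresses the current score on the other view, with penalty $C\sqrt{\log p/n}$, and normalizes the fitted coefficients to obtain the next $w$. The last two outputs are the estimators of the two directions.

The procedure takes polynomial time and does not use $s$, $F$ or $\lambda$. The gradual growth of the support follows Xu, Wang and Eldar (2026), and the final regression follows Gao, Ma and Zhou (2017).

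### 3.2 Initialization

Find an entry $(i,j)$ of $M_1\hat\Sigma_{12}M_2^T$ of largest magnitude. Start from $w=M_2^Te_j$.

### 3.3 Precision Adjustment without Precision Estimation

Without further structure, $\Omega_j$ cannot be estimated when $N\ll p$. We need only a vector $w$ of bounded norm for which $\|\Sigma_jw-v\|_\infty$ is small. Cai, Liu and Luo (2011) and Javanmard and Montanari (2014) impose this constraint with the sample covariance.

To obtain it for the population covariance, we use exponentiated gradient steps (Kivinen and Warmuth, 1997) and online-to-batch averaging (Cesa-Bianchi, Conconi and Gentile, 2004).

> **Algorithm 2.** The input is a batch $x_1,\dots,x_m$ and a unit vector $v$. Put $B=\sqrt m/\ell$, $\omega=1/(20W\ell B)$ and
> $$\Phi(G)=\frac B\omega\log\sum_{j=1}^p2\cosh(\omega G_j).$$
> Starting from $G_0=0$, compute for $t=1,\dots,m$
> $$w_t=-\nabla\Phi(G_{t-1}),\qquad G_t=G_{t-1}+x_tx_t^Tw_t-v.$$
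> Return $\mathcal M(v)=m^{-1}\sum_tw_t$.

## 4 Statistical Properties and Optimality

### 4.1 Convergence Rates

Fix $W\ge40$. An *envelope* is a concave nondecreasing function $F$ on $[0,\infty)$ with $F(0)=0$ and $F(x)=1$ for $x\ge s$. The function $\psi(x)=F(x)/x$ is nonincreasing.

**Assumption A (directions).** Both $\theta$ and $\eta$ have at most $s$ nonzero coordinates, and
$$\|\theta\|_{[k]}^2\wedge\|\eta\|_{[k]}^2\ge F(k)/W,\qquad k=1,\dots,s.$$

**Assumption B (covariances).** The eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[W^{-1},W]$.

Let $\mathcal F$ be the class of models (1) with correlation $\lambda$ that satisfy both assumptions. The envelope $(x/s)\wedge1$ admits all $s$-sparse directions. Define

$$\nu_0=\max_{k\in\{1,\dots,s\}}\frac{k}{F(k)^2},\qquad \Gamma=\min\left\{\frac\nu{\nu_0},\ \frac{\nu F(N/\nu)}s\right\},$$

with $F(\infty)=1$. Note that $\nu_0\ge s$.

**Theorem 4.1.** *There are constants $C_0,C$, depending only on $W$, such that if $\Gamma\ge C_0\ell^3$, the procedure of Section 3 satisfies*
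$$L(\hat\theta,\theta)^2\vee L(\hat\eta,\eta)^2\le C\,\frac{s\log p}{n\lambda^2}$$
*with probability at least $1-Cp^{-2}$, uniformly over $\mathcal F$.*

For $p\ge s^2$, this is the minimax rate over $s$-sparse directions found by Gao, Ma and Zhou (2017).

**Remark 4.1.** The proof allows the $i$-th unpaired copies of $X$ and $Y$ to be dependent. The case $N=n$ therefore covers a sample of $2n$ pairs and nothing else.

### 4.2 Computational Lower Bounds

Consider sequences with $s\to\infty$ such that, for a fixed $\delta\in(0,1]$,

$$s^2\le p\le s^{O(1)},\qquad \lambda^{-2}\le n\le s^{O(1)},\qquad N\le s^{O(1)}\text{ or }N=\infty,\qquad \Gamma\le s^{-\delta}. \tag{3}$$

Algorithms are given $s,p,n,N,\lambda$ and $F$. As in the main text of Gao, Ma and Zhou (2017), real arithmetic and univariate sampling have unit cost. We use their form of the standard hardness assumption.

**Planted clique hypothesis.** Suppose $Q\to\infty$ and $\limsup\log K/\log Q<1/2$. Consider any randomized polynomial-time test between $G(Q,1/2)$ and the same graph with a uniformly planted $K$-clique. Then the sum of its two error probabilities has limit inferior at least $2/3$.

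**Theorem 4.2.** *Assume the planted clique hypothesis and (3). Suppose that, for some fixed $\gamma_0\in(0,1]$,*
$$\lambda\le s^{-\gamma_0},\qquad F(k)\le(k/s)^{\gamma_0}\quad(k=1,\dots,s). \tag{4}$$
*Then every randomized polynomial-time estimator satisfies*
$$\liminf_{s\to\infty}\ \sup_{\mathcal F}\mathbb P\{L(\hat\theta,\theta)>1/4\}\ge2/3.$$

The constant $\gamma_0$ may be arbitrarily small. The reduction of Gao, Ma and Zhou also requires polynomially small $\lambda$. We have not removed (4) from Theorem 4.2. The next result dispenses with it for a restricted class of algorithms and needs no hardness assumption.

A *statistical query* (Feldman et al., 2017) asks for the mean $\pi$ of a $[0,1]$-valued function. The answer may be off by $\max\{1/m,\sqrt{\pi(1-\pi)/m}\}$. We take $m=n$ for functions of $(X,Y)$, and $m=N$ for functions of one view.

**Theorem 4.3.** *Assume (3), with any envelope and any $\lambda\le1/2$. For every algorithm making $s^{O(1)}$ statistical queries, there are a model in $\mathcal F$ and admissible answers for which $L(\hat\theta,\theta)>1/4$ with probability $1-o(1)$.*

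Taking $N=\infty$ and $N=n$ gives the price of the nuisance parameters.

**Corollary 4.1.** *Up to factors $s^{o(1)}$, and in the senses of Theorems 4.1–4.3, the numbers of pairs needed for efficient estimation are*
$$n_{\rm known}=\frac{\nu_0}{\lambda^2},\qquad n_{\rm pairs\ only}=\frac1{\lambda^2}\max\left\{\nu_0,\ \frac{s}{F(\lambda^{-2})}\right\}.$$
*Their ratio is at most $1\vee\lambda\sqrt{2s}$. It equals $1\vee\lambda\sqrt s$ for $F(x)=\sqrt{x/s}\wedge1$.*

*Proof.* Only the ratio needs checking. It is one if $\lambda^{-2}\ge s$. Otherwise $F(\lambda^{-2})^2\ge\lfloor\lambda^{-2}\rfloor/\nu_0\ge1/(2\lambda^2\nu_0)$, and $\nu_0\ge s$ gives the bound. For the square-root envelope, $\nu_0=s$. ∎

**Remark 4.2.** For $F(x)=(x/s)^\gamma\wedge1$ with $0<\gamma\le1$, the conditions (2) read
$$\nu\gtrsim s^{1\vee2\gamma},\qquad \nu^{1-\gamma}N^\gamma\gtrsim s^{1+\gamma}.$$
If $\gamma\le1/2$, the statistically optimal number of pairs suffices in polynomial time exactly when there are about $s^2$ unpaired observations or more. The quadratic cost can thus be paid entirely with unpaired data.

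**Remark 4.3.** In the instances used for Theorem 4.2, $\Sigma_j-I$ has rank at most two and spectral norm tending to zero. Each row of $\Omega_j$ has at most $s$ nonzero entries. So the lower bound holds even when a spectrally consistent precision estimator, the identity, is supplied for free.

## 5 Proofs of the Main Theorems

### 5.1 Outline of Proof

For Theorem 4.1, each round doubles the number of leading coordinates whose energy has been captured. The first condition in (2) keeps the noise small enough for this. The bias of the adjustment lets the doubling continue up to about $N/\nu$ coordinates. The second condition says that their energy is enough to start the Lasso.

For Theorem 4.2, we use Proposition 2.1 with $f$ supported on the clique. The energy of the first $N/\nu$ coordinates is placed on $e_0$, and the remaining large coordinates are suppressors. We simulate $(\tilde X,\tilde Y)$ from the graph and then apply $R$ without knowing it.

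### 5.2 Preparatory Lemmas

Lemmas 5.1 and 5.2 are proved in Appendix A.

**Lemma 5.1.** *Let $x_1,\dots,x_m$ be independent $N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[W^{-1},W]$. Let $\ell\ge\log(pm)$. For each fixed unit vector $v$, with probability at least $1-Cp^{-4}$,*
$$\|\mathcal M(v)\|\le C,\qquad\|\Sigma\mathcal M(v)-v\|_\infty\le C\ell/\sqrt m.$$

The next lemma combines known devices from Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018, 2019).

**Lemma 5.2.** *Let $D=4Q$, $K=o(\sqrt D)$ and $\mu=1/(\sqrt{10}\log D)$. A randomized polynomial-time map sends a graph on $Q$ vertices to five $D\times D$ matrices with the following laws, up to total variation $o(1)$. Without a clique, $H_r=Z_r$. With a planted $K$-clique,*
$$H_r=\mu\mathbf 1_S\mathbf 1_S^T+Z_r,\qquad r=1,\dots,5.$$
*Here the $Z_r$ are independent standard Gaussian matrices, and $S$ is an independent uniform $K$-subset of $\{1,\dots,D\}$.*

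The last lemma uses the noise completion step of Brennan and Bresler (2020).

**Lemma 5.3.** *Let $A$ be a fixed matrix with $D$ columns and $\|A\|\le\mu$. From one $H_r$, we can generate $A\mathbf 1_S\mathbf 1_S^T+Z$ in polynomial time, with $Z$ standard Gaussian.*

*Proof.* Take $AH_r/\mu+(I-AA^T/\mu^2)^{1/2}Z'$, with $Z'$ a new standard Gaussian matrix. The noise columns are independent with identity covariance. ∎

We apply this conditionally to random matrices $A$ that are independent of $Z_r$. The cost in total variation is at most $\mathbb P(\|A\|>\mu)$.

### 5.3 Proof of Theorem 4.1

**A good event.** Put
$$b=C\sqrt{s\ell^3/N},\qquad \tau=C\ell/\sqrt n.$$
Each argument $v$ of $\mathcal M_j$ is independent of the batch used for it. Since $\|\theta\|_1\le\sqrt{sW}$, Lemma 5.1 gives
$$\|\mathcal M_1(v)\|\le C,\qquad|\mathcal M_1(v)^T\Sigma_1\theta-v^T\theta|\le b,$$
and likewise for the other view.

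Each bilinear form $x^T\hat\Sigma_{12}w$ in the procedure then involves vectors of bounded norm that are independent of its batch. As $n\ge\Gamma s$, Bernstein's inequality shows that the form is within $\tau$ of its conditional mean with probability $1-Cp^{-4}$. There are $O(p^2)$ events in all, and we work on their intersection.

Let $k_0=s\wedge\lfloor N/\nu\rfloor\ge1$. Concavity gives $\nu F(k_0)\ge\Gamma s/2$ and $N\psi(k_0)\ge\Gamma s$. Also, $\nu F(k)\psi(k)\ge\Gamma$ for all $k\le s$. Hence

$$b^2\le\frac C{C_0}\psi(k),\qquad\frac{\tau^2}{\lambda^2}\le\frac C{C_0}F(k)\psi(k),\qquad k\le k_0. \tag{5}$$

For the weight vector $w$ after $t$ rounds, let $\rho_t$ be $|w^T\Sigma_2\eta|$ or $|w^T\Sigma_1\theta|$, according to its view. We claim that

$$\rho_t^2\ge F(2^t\wedge k_0)/(4W). \tag{6}$$

**Initialization.** Put $\alpha=M_1\Sigma_1\theta$, $\beta=M_2\Sigma_2\eta$ and $a=\sqrt{F(1)/W}$. For large $C_0$, (5) gives $b\le a/4$ and $\tau\le\lambda a^2/16$. Thus $\|\alpha\|_\infty\wedge\|\beta\|_\infty\ge3a/4$.

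The selected entry satisfies $|\alpha_i\beta_j|\ge\|\alpha\|_\infty\|\beta\|_\infty-2\tau/\lambda$. Therefore
$$\rho_0=|\beta_j|\ge\|\beta\|_\infty-\frac{2\tau}{\lambda\|\alpha\|_\infty}\ge\frac a2.$$

**One round.** Suppose (6) holds at $t$, with $w$ a weight vector for $Y$. Put $k=2^{t+1}\wedge k_0$ and $\xi=b+\tau/(\lambda\rho_t)$. The vector $z'=z/(\lambda w^T\Sigma_2\eta)$ satisfies $\|z'-\theta\|_\infty\le\xi$. Hence
$$|v_k^T\theta|\ge\|z'\|_{[k]}-\sqrt k\,\xi\ge\|\theta\|_{[k]}-2\sqrt k\,\xi.$$
Step 3 loses at most $b$, and the selection in Step 4 loses at most $2\tau/(\lambda\rho_t)$. So
$$\rho_{t+1}\ge\sqrt{F(k)/W}-4\sqrt k\,\xi.$$
By (6) and concavity, $\rho_t^2\ge F(k)/(8W)$. Then (5) yields $k\xi^2\le CF(k)/C_0$. For large $C_0$, this proves (6) at $t+1$.

**The Lasso rounds.** We use the following standard bound (Bickel, Ritov and Tsybakov, 2009, with the restricted eigenvalue theorem of Raskutti, Wainwright and Yu, 2010). Take $m\ge Cs\log p$ observations from a linear model with an $s$-sparse coefficient, a Gaussian design obeying Assumption B, and independent Gaussian noise of bounded variance. The Lasso with penalty $C\sqrt{\log p/m}$ then has Euclidean error $O(\sqrt{s\log p/m})$ with probability $1-O(p^{-2})$.

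By (1), $\mathbb E(w^TY\mid X)=\lambda(w^T\Sigma_2\eta)\theta^TX$. The residual is independent of $X$ and has bounded variance. A round started from alignment $\rho$ therefore has squared relative error at most $Cs\log p/(\nu\rho^2)$.

By (6), $\nu\rho_T^2\ge\Gamma s/(8W)$. So the first round has squared relative error at most $C/C_0$, and its normalized output has alignment at least $1/(2\sqrt W)$. The next two rounds keep this alignment and have squared relative error at most $Cs\log p/\nu$. The loss $L$ is at most a constant times the relative error. ∎

### 5.4 Proof of Theorem 4.2

**Step 1: Choosing the parameters.** Put $\epsilon=\delta/4$. We choose integers $\kappa,K$ and set $h^2=F(\kappa)/2$.

*Case I: $\nu\le s^{-\delta}\nu_0$.* Let $\kappa$ attain the maximum defining $\nu_0$. Put $K_0=\kappa/F(\kappa)\le s$ and $K=\lfloor s^{-\epsilon}K_0\rfloor$. Here $\nu_0=K_0/F(\kappa)\le K_0^2$, so $\nu\ge1$ gives $K_0\ge s^{2\epsilon}$.

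*Case II: otherwise.* Then $\nu F(N/\nu)\le s^{1-\delta}<\nu$. Hence $N/\nu<s$, and $F(x)\ge x/s$ gives $N\le s^{2-\delta}$. Put
$$\kappa=\lceil(N/\nu)\log^2s\rceil,\qquad K=\lfloor s^{1-\epsilon}\rfloor.$$
Concavity gives $\nu F(\kappa)\le2s^{1-\delta}\log^2s$ and $N\psi(\kappa)\le s^{1-\delta}$.

In both cases it follows that

$$s^\epsilon/2\le K\le s^{1-\epsilon},\qquad\frac\nu{K^2}+\frac{\nu h^2}K\le Cs^{-2\epsilon}. \tag{7}$$

In Case II we also have

$$\frac N{K^2}+\frac{N\psi(\kappa)}K\le Cs^{-2\epsilon}. \tag{8}$$

This step has not used (4).

**Step 2: Constructing the model.** Let $\zeta=\gamma_0\epsilon/2$, $Q=\lceil K^2s^\zeta\rceil$ and $D=4Q$. The planted clique hypothesis applies to $(Q,K)$, and $s$ is polynomial in $Q$. For large $s$ we have $2D+1\le p$. Obtain $H_1,\dots,H_5$ from Lemma 5.2, and consider the planted case.

Reserve one coordinate for $e_0$ and two blocks of $D$ coordinates. On the first block put $f=\mathbf 1_S/\sqrt K$. On the second put $g=\operatorname{diag}(d)\mathbf 1_S$. We take $d=0$ in Case I, and also in Case II if $\kappa>K/2$. Otherwise we take
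$$d_i^2=\psi\left(\kappa\vee\frac{iK}{2D}\right),\qquad i=1,\dots,D.$$
Then $d_i^2\le2DF(K)/(iK)$, and (4) gives $F(K)\le s^{-2\zeta}$. Consequently

$$\|d\|_\infty^2\le\psi(\kappa),\qquad\frac{\|d\|^2}K\le Cs^{-\zeta}\log s,\qquad\mathbb E\|g\|^2=\frac KD\|d\|^2\le Cs^{-2\zeta}\log s. \tag{9}$$

We check that the model of Proposition 2.1 belongs to $\mathcal F$ with probability $1-o(1)$ over $S$. By (9), $\|g\|\to0$ in probability, which gives Assumption B. The sparsity is at most $2K+1\le s$. It remains to show $\|\theta\|_{[j]}^2\ge F(j)/4$ for every $j$.

- If $j\le\kappa$, the coordinate $e_0$ contributes $F(\kappa)/2\ge F(j)/2$.
- In Case I with $j>\kappa$, the first block contributes at least $\frac12(1\wedge j/K)$. This is at least $F(j)/2$, because $j/K\ge j\psi(\kappa)\ge F(j)$.
- In Case II with $j>K/2$, the first block contributes at least $1/4$.
- In Case II with $\kappa<j\le K/2$, the number of elements of $S$ not exceeding $2Dj/K$ is hypergeometric with mean at least $2j-1$. It is below $j$ with probability at most $e^{-cj}$. These probabilities sum to $o(1)$, since $\kappa\ge\log^2s$. Each such element has $d_i^2\ge\psi(j)$, so the second block contributes at least $F(j)/2$.

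**Step 3: Simulating the correlation.** For $t=\pm2\lambda$, we generate $n$ observations from $N(0,I+tvv^T)$ on $e_0$ and the first block. Under this law the coordinate $e_0$ has variance $1+th^2$. Given its value $x$, the block is $N(c_1xf,\ I+c_2ff^T)$, where
$$c_1=\frac{th\bar h}{1+th^2},\qquad c_2=\frac{t\bar h^2}{1+th^2}.$$
Put $c_3=\sqrt{1+2c_2}-1$. Then $c_1=O(\lambda h)$ and $c_3=O(\lambda)$.

Draw $u\sim N(0,(1+th^2)I_n)$ and an independent $n\times D$ standard Gaussian matrix $V$. Form
$$A=\frac{c_3}KV+\frac{\sqrt2c_1}{K^{3/2}}u\mathbf 1^T.$$
By (4) and (7),
$$\mathbb E\|A\|^2\le C\lambda^2\left(\frac{n+D}{K^2}+\frac{h^2nD}{K^3}\right)\le Cs^{-\zeta}=o(\mu^2).$$
Lemma 5.3 therefore lets us generate
$$\frac{V+A\mathbf 1_S\mathbf 1_S^T+Z}{\sqrt2}=c_1uf^T+\frac{V(I+c_3ff^T)+Z}{\sqrt2}.$$
Together with the column $u$, this matrix has the required law.

Use $H_1$ and $H_2$ for the two signs of $t$, and call the results $U^+$ and $U^-$. Given $S$, the rows of
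$$X^0=(U^++U^-)/\sqrt2,\qquad Y^0=(U^+-U^-)/\sqrt2$$
are independent pairs with identity marginal covariances and cross-covariance $2\lambda vv^T$. If $N<\infty$, append $N$ standard Gaussian rows to each matrix as unpaired observations. If $N=\infty$, we are in Case I, and we reveal $\Sigma_1=\Sigma_2=I$.

**Step 4: Inserting the suppressors.** Draw a standard Gaussian matrix $G$ with $D$ columns and as many rows as $X^0$. Put $A'=-\sqrt{2/K}\,G\operatorname{diag}(d)$, which is zero in Case I.

For $G$ with $m$ rows, Chevet's inequality and Gaussian concentration give $\mathbb E\|G\operatorname{diag}(d)\|^2\le C(m\|d\|_\infty^2+\|d\|^2)$. In Case II, (8) and (9) then give $\mathbb E\|A'\|^2=o(\mu^2)$.

Let $X^0_f$ be the first block of $X^0$. Using $H_3$ and Lemma 5.3, replace it by
$$\frac{X^0_f+A'\mathbf 1_S\mathbf 1_S^T+Z}{\sqrt2}=\frac{X^0_f+Z}{\sqrt2}-Ggf^T.$$
Add independent standard noise to the column $e_0$ and divide it by $\sqrt2$. Take $G$ as the second block, and fill the remaining columns with independent standard noise. Do the same for $Y^0$, using $H_4$ and new randomness.

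The added noise halves the cross-covariance, and the term $-Ggf^T$ applies $R$ to every row. Given $S$, the data thus follow Proposition 2.1, up to total variation $o(1)$.

**Step 5: Testing for the clique.** Run the estimator, normalize its output, and let $x$ be the restriction to the first block. Declare a clique if $x^TH_5x>\mu K/10$.

Without a clique, this statistic is conditionally Gaussian with mean zero and variance at most one. With a clique, its conditional mean is $\mu K(x^Tf)^2$. By Proposition 2.1, this is at least $\mu K/5$ whenever $L(\hat\theta,\theta)\le1/4$.

Since $\mu K\to\infty$, the two error probabilities sum to at most
$$\sup_{\mathcal F}\mathbb P\{L(\hat\theta,\theta)>1/4\}+o(1).$$
The planted clique hypothesis completes the proof. ∎

# Appendix

## A Proofs of Technical Lemmas

**Proof of Lemma 5.1.** Write $y_t=x_t^Tw_t$, $\sigma_t^2=w_t^T\Sigma w_t$ and $V=\sum_t\sigma_t^2$. Given the past, $y_t\sim N(0,\sigma_t^2)$. The usual properties of log-sum-exp give
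$$\Phi(G)\ge B\|G\|_\infty,\qquad\|\nabla\Phi\|_1\le B,\qquad z^T(\nabla^2\Phi)z\le B\omega\|z\|_\infty^2.$$
In particular, $\sigma_t^2\le WB^2$. Also, $\Phi(0)=20W\ell B^2\log(2p)\le Cm$.

With probability at least $1-2p^{-4}$, we have $\|x_t\|_\infty^2\le10W\ell$ for all $t$. Taylor's formula then gives
$$\Phi(G_t)-\Phi(G_{t-1})\le-y_t^2+w_t^Tv+\frac{20W\ell y_t^2+2}{40W\ell}\le-\frac{y_t^2}2+\sqrt W\sigma_t+1.$$
Summing over $t$,

$$B\|G_m\|_\infty+\frac12\sum_ty_t^2\le Cm+\sqrt{WmV}. \tag{10}$$

For $u=1/(2WB^2)$, the conditional mean of $e^{-uy_t^2}$ is $(1+2u\sigma_t^2)^{-1/2}\le e^{-u\sigma_t^2/2}$. Thus $\exp\{u\sum_t(\sigma_t^2/2-y_t^2)\}$ has mean at most one. With probability at least $1-e^{-4\ell}$,
$$\sum_ty_t^2\ge V/2-8WB^2\ell\ge V/2-Cm.$$
Substituting in (10) gives $V\le Cm$, and then $\|G_m\|_\infty\le Cm/B=C\ell\sqrt m$. By convexity, $\|\mathcal M(v)\|^2\le WV/m\le C$.

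Next put $E_t=x_ty_t-\Sigma w_t$. Given the past, $E_{tj}$ is a centered product of two jointly Gaussian variables, with variances at most $W$ and $\sigma_t^2$. Its moment generating function is therefore at most $e^{Cu^2\sigma_t^2}$ for $|u|\le c/B$.

Apply the same exponential argument with $u=\pm c/B$, and take a union bound over $j$. With probability at least $1-2pe^{-5\ell}$,
$$\Big\|\sum_tE_t\Big\|_\infty\le CV/B+CB\ell.$$
On the preceding events, the right side is at most $C\ell\sqrt m$. The identity $m(\Sigma\mathcal M(v)-v)=G_m-\sum_tE_t$ finishes the proof. ∎

**Proof of Lemma 5.2.** Embed the $Q$ vertices uniformly in $\{1,\dots,D\}$, and fill the other off-diagonal pairs with fair bits. Draw $J\sim\mathrm{Bin}(D,1/2)$. On the diagonal, put ones at the embedded vertices and at $(J-Q)_+$ other uniformly chosen positions.

Let $S$ be the image of the clique, or the empty set if there is none. Given $S$, the off-diagonal entries are independent of the diagonal. The diagonal ones consist of $S$ and a uniform set of $(J\vee Q)-|S|$ other positions.

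This count is within total variation $O(K/\sqrt D)+\mathbb P(J<Q)=o(1)$ of $\mathrm{Bin}(D-|S|,1/2)$, because shifting that binomial by one costs $O(D^{-1/2})$. So we may treat the entries with $i\le j$ as independent bits, equal to one on $S\times S$ and fair elsewhere.

Let $\varphi$ be the standard normal density and $\mu_0=1/\log D$. Replace each one by a draw from $N(\mu_0,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu_0))_+$. Rejection sampling from $\varphi$ accepts with probability at least $1/2$, and we stop it after $\lceil\log^2D\rceil$ trials.

The discarded negative part is supported on $x>(\log2)/\mu_0$ and has mass at most $e^{-c\log^2D}$. A fair bit thus becomes $N(0,1)$, up to total variation $o(D^{-2})$.

Finally, replace each entry $x$ by the ten variables $x/\sqrt{10}+z_r-\bar z$, where $z_1,\dots,z_{10}$ are new standard normals. Given $S$, these are independent Gaussians with unit variance and mean $\mathbb E(x\mid S)/\sqrt{10}$. Use five for the positions $(i,j)$ of $H_1,\dots,H_5$ and, if $i<j$, five for the positions $(j,i)$. ∎

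## B Proof of Theorem 4.3

We use the pairwise correlation method of Feldman et al. (2017). Choose $\kappa,K,h$ as in Step 1 of Section 5.4.

**Step 1: Constructing the parameter set.** Reserve $e_0$ and $2K$ blocks of $s$ coordinates. For $\sigma\in\{1,\dots,s\}^K$, let $f$ equal $K^{-1/2}$ at position $\sigma_j$ of block $j$, for $j=1,\dots,K$.

In Case I, let $g=0$. In Case II, let $g$ equal
$$\tfrac14\sqrt{F(\kappa+j)-F(\kappa+j-1)}$$
at position $\sigma_j$ of block $K+j$. Then $\|g\|\le1/4$ and $\|g\|_\infty^2\le\psi(\kappa)$.

These models belong to $\mathcal F$. Case I was checked in Section 5.4. In Case II, $f$ suffices for $j>K$, and for $j\le K$,
$$\|\theta\|_{[j]}^2\ge\max\left\{\frac{F(\kappa)}2,\frac{F(\kappa+j)-F(\kappa)}{32}\right\}\ge\frac{F(j)}{34}.$$

Two uniform choices of $\sigma$ agree in at least $r$ places with probability at most $(K/s)^r\le s^{-\epsilon r}$. Given a fixed integer $C_1$, take a fixed $r>2C_1/\epsilon$. A union bound yields $s^{C_1}$ choices, any two of which agree in fewer than $r$ places.

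**Step 2: Bounding the correlations.** The reference law has identity marginal covariances and cross-covariance $\lambda h^2e_0e_0^T$. Let $\chi$ be the covariance, under this law, of the likelihood ratios of two members of the set.

Under each member, the vectors $(X\pm Y)/\sqrt2$ are independent with covariances $RR^T\pm\lambda vv^T$. So it suffices to compare $RR^T+tvv^T$ with $I+th^2e_0e_0^T$. The marginals correspond to $t=0$. For the joint law, $1+\chi$ is the product of its values at $t=\pm\lambda$.

After the coordinate $e_0$ is rescaled, the two covariances are $I+\Delta$ and $I$, where
$$\Delta=fw^T+wf^T,\qquad w=ae_0+\frac b2f-g,\qquad a=\frac{th\bar h}{\sqrt{1+th^2}},\qquad b=t\bar h^2+\|g\|^2.$$
Here $\|\Delta\|\le|b|+\sqrt{a^2+\|g\|^2}\le0.95$. Gaussian integration gives $1+\chi=\det(I-\Delta\Delta')^{-1/2}$. As $\Delta$ has rank at most two, $\chi\le C$ when the two members coincide.

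For distinct members, put $\varrho=f^Tf'\le r/K$. The nonzero eigenvalues of $\Delta\Delta'$ are among $\big(b\varrho/2\pm\sqrt{\varrho\,w^Tw'}\big)^2$, where $w^Tw'=a^2+b^2\varrho/4+g^Tg'$. Hence
$$0\le\chi\le C\left(\frac{b^2}{K^2}+\frac{t^2h^2}K+\frac{\|g\|_\infty^2}K\right).$$

In Case I, $b^2\le t^2$, so (7) gives $\chi=o(1/n)$ for the joint law. The marginals then equal those of the reference law. In Case II, (7) and (8) give $\chi=o(1/n)$ for the joint law and $\chi=o(1/N)$ for the marginals.

**Step 3: Answering the queries.** Answer each query $\phi$ with its reference mean $\pi_0$. Marginal queries in Case I are then answered exactly. For any other query, suppose the answer is inadmissible for a member under which the mean is $\pi$. Then
$$0<\operatorname{Var}_0\phi\le\pi(1-\pi)+|\pi-\pi_0|\le2m(\pi-\pi_0)^2.$$

Suppose this happens for $J$ members with the same sign of $\pi-\pi_0$. Apply the Cauchy–Schwarz inequality to $\phi$ and the sum of their centered likelihood ratios. This gives
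$$\frac{J^2}{2m}\le CJ+J^2o(1/m),$$
so $J=O(m)$.

Take $C_1$ large and fix the random seed of the algorithm. The reference answers are then admissible throughout the run for all but a vanishing fraction of the members. They lead to a single unit output $x$.

Any six of the vectors $f$ have a Gram matrix of norm at most $1+5r/K<6/5$. Hence $(x^Tf)^2\ge1/5$ holds for at most five members. By Proposition 2.1, the loss exceeds $1/4$ for all the others. Averaging over the seed and the members proves the theorem. ∎
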